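\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\overline{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{An All-or-Nothing Law for Learning from Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complementary labels, which name a wrong class, are collected in order to save ordinary labels.
The original theory assumes that the annotator chooses uniformly among the wrong classes.
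We ask how many ordinary labels an efficient learner still needs when each of these probabilities may be off by a factor $1\pm\beta$.
For $K$-class linear classifiers in dimension $d$ and target error $\eps$, with $d$ and $K$ both large, the answer changes abruptly at $\eps\approx\beta K$.
Above this threshold, a polynomial-time algorithm needs \emph{no} ordinary labels, under any input distribution and without a margin.
Below it, under the polynomial hardness of learning with errors (LWE), every polynomial-time learner needs $(dK/\eps)^{1-o(1)}$ ordinary labels.
Up to the $o(1)$, that many would suffice with no complementary labels at all.
The transition is purely computational: with unlimited time, complementary labels alone suffice on both sides.
We also show that the critical bias for constant error remains about $1/K$ when the annotator follows a class-conditional transition matrix that is known exactly.
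\end{abstract}

\section{Introduction}
Labels are the expensive part of multi-class classification, and each label costs more as the list of classes grows.
Ishida, Niu, Hu and Sugiyama \cite{ishida17} proposed to ask for something cheaper, namely one incorrect class.
They gave an unbiased risk estimator for such \emph{complementary labels}, later extended to arbitrary losses \cite{ishida19}.
They also combined complementary with ordinary labels, counting $K-1$ of the former as one of the latter.
Their analysis assumes that all wrong classes are named equally often.
People do not behave in this way \cite{climage}, and the usual remedy is to add a small ordinarily labeled set \cite{yu18,mai26}.
How far from uniform may the annotator be, and how large must that set be?

Statistically, bias is almost harmless.
Complementary labels are a special case of partial labels \cite{cour11}, and a realizable classifier can be learned whenever every wrong class has some chance of being named \cite{liu14}.
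Much less is known about computation.
Finding a linear classifier consistent with given ordinary and complementary labels is NP-hard \cite{beyg19}.
The closest earlier result is a $d^{\Omega(K)}$ statistical query lower bound for reaching error $1/(2K)$ with a particular complementary-label annotator \cite[Theorem E.2]{dikz25}; see \cite{dmrt25} for related bounds under label noise.
That theorem addresses neither the distance from uniformity nor additional ordinary labels.
On the algorithmic side, instance-dependent noise can be handled for two classes \cite{dgt19,dkt21}, and for many classes under Gaussian or log-concave inputs \cite{dim26,dkm26}.
A trade-off between supervision and computation is also known for a binary Gaussian model \cite{yi16}.

In this paper, we answer both questions for linear classifiers with many classes, up to subpolynomial factors.
Let $\beta$ be the relative deviation of the annotator from uniformity.
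We give a polynomial-time algorithm that reaches error about $\beta K$ from complementary labels alone.
Our main result is that, under LWE, any substantially smaller error requires essentially the full supervised number $dK/\eps$ of ordinary labels.
This holds for every efficient learner, whatever its loss, model or way of combining the two kinds of data.
For example, let $d=K$ and $\eps=1/10$.
With bias $K^{-1.01}$ no ordinary label is needed, whereas with bias $K^{-0.99}$ one needs $K^{2-o(1)}$ of them.

We further show that exact knowledge of a class-conditional transition matrix does not move the critical bias away from $1/K$.
Slightly above that value, there is an explicit matrix for which efficient learners can hardly beat random guessing.

\section{Review of learning from uniform complementary labels}
Let a pattern $x\in\bR^d$ be drawn from an arbitrary distribution, and let its class be
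\[
f^*(x)=\argmax_{k\in\{1,\ldots,K\}}w_k^\top x,
\]
where $K\ge3$ and the maximizer is almost surely unique.
The risk of a classifier $f$ is $R(f)=\Pr[f(x)\ne f^*(x)]$.
An ordinary example is a pair $(x,f^*(x))$, and a complementary example is a pair $(x,\by)$ with $\by\ne f^*(x)$.
When $\by$ is uniform over the wrong classes, Theorem~1 of \cite{ishida17}, applied to the zero-one loss, gives
\begin{equation}\label{eq:ure}
R(f)=(K-1)\Pr[f(x)=\by].
\end{equation}
It is useful to express this through the quantities
\begin{equation}\label{eq:signal}
Z_k=1-(K-1)\one[\by=k],\qquad z_k(x)=\bE[Z_k\mid x].
\end{equation}
Uniformity says exactly that $z_k(x)=\one[f^*(x)=k]$.

\section{Classification from biased complementary labels}
In this section, we formulate the problem and state the threshold theorem.

An annotator is a conditional distribution $\overline p(k\mid x)$.
It has \emph{bias at most} $\beta\in[0,1]$ if, for almost every $x$,
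\begin{equation}\label{eq:bias}
\overline p(f^*(x)\mid x)=0
\quad\text{and}\quad
\frac{1-\beta}{K-1}\le\overline p(k\mid x)\le\frac{1+\beta}{K-1}\quad\text{for all }k\ne f^*(x).
\end{equation}
Thus the annotator is never wrong, and
\begin{equation}\label{eq:close}
|z_k(x)|\le1,\qquad \big|z_k(x)-\one[f^*(x)=k]\big|\le\beta.
\end{equation}

A learner receives $m$ ordinary examples and as many complementary examples as it has time to read, all independent.
It may output any classifier $\widehat f$, and its time bound also applies to evaluating $\widehat f$.
It \emph{attains} $\eps$ if $\bE R(\widehat f)\le\eps$ for every input distribution, every linear $f^*$ and every annotator of bias at most $\beta$.
Throughout, we write
\[
N=dK/\eps.
\]
Coordinates of patterns are integers of at most $N$ bits (any fixed polynomial would do), and polynomial time means $\poly(N)$.
The following standard bounds serve as baselines; the second is in essence due to \cite{liu14}.

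\begin{proposition}\label{prop:base}
With $O(N\log N)$ ordinary examples alone, $\eps$ is attainable in polynomial time.
If $\beta\le1/2$, it is attainable in unlimited time from $O(KN\log N)$ complementary examples alone.
\end{proposition}
\begin{proof}
The labels that a linear classifier gives to $t$ patterns are determined by the signs of at most $tK^2$ linear forms in $dK$ variables, so there are $(tK)^{O(dK)}$ labelings.
A linear classifier consistent with $t$ examples of either kind therefore contradicts a fresh example with expected probability $O(dK\log(tK)/t)$ \cite{ssbd}.
For ordinary examples, linear programming finds one.
For complementary examples, \eqref{eq:bias} shows that \eqref{eq:ure} still holds up to a factor $1\pm\beta$.
\end{proof}

Our lower bounds use the usual short-secret form of LWE.
Let $\chi$ be the distribution on the integers $e\in[-n,n]$ with weights $\exp(-\pi e^2/(9n))$.
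A \emph{secret} is a vector $s\sim\chi^n$, conditioned to be nonzero.
The problem $\mathrm{LWE}_{n,q}$ is to distinguish independent samples $(a,\ip{a}{s}+e\bmod q)$, with $a$ uniform in $\bZ_q^n$ and $e\sim\chi$, from uniform pairs.
It is \emph{$H$-hard} if no randomized circuit of size $H$ has advantage above $1/H$.
\begin{itemize}
\item \emph{Polynomial LWE:} for every $c$ and all large $n$, the problem is $n^c$-hard for all primes $q\in[n^6,n^c]$.
\item \emph{Subexponential LWE:} for some $\alpha\in(0,1)$, the same holds with $2^{n^\alpha}$ in place of $n^c$.
\end{itemize}
The first assumption holds if polynomial-size quantum circuits cannot approximate the length of the shortest lattice vector within any polynomial factor in the worst case \cite{regev,acps}.

\begin{theorem}\label{thm:main}
Fix $\delta>0$. The following statements hold for sufficiently large $N$.
\begin{enumerate}
\item[(i)] If $\eps\ge\beta KN^{\delta}$, a polynomial-time learner attains $\eps$ with $m=0$.
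\item[(ii)] Assume polynomial LWE. If $\eps\le\min\{1/10,\ \beta KN^{-\delta}\}$ and $d,K\ge N^\delta$, every polynomial-time learner that attains $\eps$ uses $m\ge N^{1-\delta}$ ordinary examples.
\end{enumerate}
Moreover, error $12\beta K+\eps$ is attainable with $m=0$ in quasi-polynomial time.
Under subexponential LWE, for each $c$ there is $c'$ such that (ii) holds for time $\exp(\log^cN)$, with every factor $N^\delta$ replaced by $\log^{c'}N$.
\end{theorem}

We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Error bounds without ordinary labels}\label{sec:upper}
In this section, we learn from the quantities \eqref{eq:signal}, using only \eqref{eq:close} and $|Z_k|\le2K$.
The algorithm does not need to know $\beta$.

Fix an integer $D\ge1$, and put $\sigma=1/(6d)$ and $\Lambda=(6d)^{1/(2D)}$.
Given a nonzero subspace $V$ and a linear isomorphism $F:V\to\bR^r$, let $\phi(x)=Fx/\|Fx\|$ on $V\setminus\{0\}$ and $\phi(x)=0$ elsewhere.
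We call $\phi$ \emph{spread} if $\bE\ip{v}{\phi(x)}^2\ge\sigma^2$ for every unit vector $v$.
Such maps come from the Forster decomposition \cite{dkt21,dtk23}, which Lu \cite{lu26} combines with first and second moments to learn intersections of two halfspaces.
We use higher moments: if two classes both appear frequent, then some monomial of low degree reveals information about one of them.

\begin{lemma}\label{lem:corr}
A spread map can be found with probability $1-\eta$ in time $\poly(N,\log(1/\eta))$.
Suppose that $\phi$ is spread, $a\ne b$, and $\min\{\bE z_a,\bE z_b\}\ge2\beta\Lambda+\eta$.
Then some monomial $\psi$ of degree at most $2D+1$ in the coordinates of $\phi$ and some $k\in\{a,b\}$ satisfy
\[
|\Cov(z_k,\psi)|\ge\tau:=\eta\sigma^{2D+1}/(4d^{D+1}).
\]
\end{lemma}

Boosting by branching programs \cite{mm02,ks05} turns this correlation into a rule that discards one of the two classes.

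\begin{lemma}\label{lem:match}
Given $a\ne b$ and $\eta\in(0,1)$, one can find in time $(2d)^{O(D)}\poly(N/\eta)$ a randomized rule that discards $a$ or $b$ at each pattern.
With probability $1-\eta$ over training, the rule discards $f^*(x)$ with probability at most $(2\Lambda+1)\beta+5\eta$.
\end{lemma}

The proofs are in Appendices~\ref{app:corr} and \ref{app:match}.
From these lemmas we obtain the error bound.

\begin{theorem}\label{thm:upper}
For every $D\ge1$, a learner with $m=0$ and running time $(2d)^{O(D)}\poly(N)$ achieves
\[
\bE R(\widehat f)\le6\beta Kd^{1/D}+\eps.
\]
\end{theorem}
\begin{proof}
Let $\eta=\eps/(8K^2)$.
Every pattern starts with candidate class $1$.
At stage $b=2,\ldots,K$, and for each $a<b$, apply Lemma~\ref{lem:match} to the distribution conditioned on the current candidate being $a$.
The class among $a,b$ that is not discarded becomes the new candidate.
The conditioning depends only on $x$ and on internal coins, so it preserves \eqref{eq:close}.

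Candidates of probability below $\eta$ have total probability at most $K\eta$.
For each of the others, a fresh sample contains enough examples except with probability $\eta$.
Each stage thus discards the true class with expected probability at most $(2\Lambda+1)\beta+(K+7)\eta$.
If the true class is never discarded, it is the final candidate.
Sum over the stages and use $2\Lambda+1\le6d^{1/D}$.
\end{proof}

Taking $D=\lceil2/\delta\rceil$ and accuracy $\eps/2$ proves Theorem~\ref{thm:main}(i).
Taking $D=\lceil\log_2(2d)\rceil$ gives the quasi-polynomial bound.

\section{Incorporation of ordinary labels below the threshold}\label{sec:lower}
We now build a problem with about $dK$ independent secrets, each of which stays hidden until an ordinary example touches it.

Let $S\in[N,2^n]$ bound the running time of the learner.
The circuits that we build from the learner have size at most $S^{c_0}$ for an absolute constant $c_0$, and we call such circuits \emph{small}.
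Fix a constant $C$ much larger than $c_0$.
We say that $(n,S)$ is \emph{secure} if $\mathrm{LWE}_{n,q}$ is $S^C$-hard for all primes $q\in[n^6,S^C]$.
From now on $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

\subsection{Periodic probes}
Fix a prime $q\in[S^C/2,S^C]$ and a number $\rho\in(0,1/20]$, and put $h=\rho/n$.
Let $v$ be uniform on the grid $\{0,1/q,\ldots,(q-1)/q\}^n$, and let $\tn{\cdot}$ be the distance to the nearest integer.
A \emph{probe} is a pair $(\omega,c)$ with $\omega\in[n,2n]$ and $c\in\bR$.
Its \emph{outcome} at $v$ for the secret $s$ is
\[
\one\big[\tn{\omega(\ip{s}{v}-c)}\le\omega h/2\big].
\]
This is the indicator of a periodic family of slabs of width $h$, one of which is centered at $c$.
Averaging over the period isolates that slab.
For $\omega$ uniform on $[n,2n]$, define
\[
A(t)=\Pr_\omega\big[\tn{\omega t}>\omega h/2\big].
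\]

\begin{lemma}\label{lem:hole}
We have $A(t)=0$ if $|t|\le h/2$, and $1-10\rho\le A(t)\le1$ otherwise.
Also, for every secret $s$, every $\omega\in[n,2n]$ and every arc $I\subset\bR/\bZ$,
\begin{equation}\label{eq:anti}
\Pr_v[\omega\ip{s}{v}\bmod1\in I]\le2|I|+8n^3/q.
\end{equation}
\end{lemma}

Given a probe, the \emph{real oracle} for $s$ returns a fresh $v$ and the outcome at $v$.
The \emph{ideal oracle} returns a fresh $v$ and an independent $\mathrm{Bernoulli}(\omega h)$ bit.\footnote{We describe circuits as if they handled real numbers. By \eqref{eq:anti}, computing with $O(\log q)$ bits changes each outcome with probability $O(n^3/q)$, which our bounds absorb.}

\begin{lemma}\label{lem:probe}
If $(n,S)$ is secure, every small oracle circuit $\cD$ satisfies
\[
\bE_s\big|\Pr[\cD^{\,\mathrm{real}(s)}=1]-\Pr[\cD^{\,\mathrm{ideal}}=1]\big|\le S^{-3}.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:hole} and \ref{app:probe}.
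These two lemmas adapt known ideas.
Periodic slabs underlie lattice-based hardness for intersections of halfspaces \cite{ks09,tiegel24} and continuous LWE \cite{clwe,gvv22}.
Mixtures of periods appear in lower bounds for Massart noise \cite{nt22,dkmr22}, and the removal of LWE noise by rounding comes from \cite{bpr12}.
The new step is the following construction, in which every complementary example requires only \emph{one} probe per secret.
This is what stops the secrets revealed by ordinary labels from revealing others.

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Let $(n,S)$ be secure, $d,K\ge n^6$, and $\eps\le\min\{1/10,\ \beta K/n^6\}$.
Then every learner that attains $\eps$ in time $S$ uses $m>N/n^6$ ordinary examples.
\end{theorem}

\begin{proof}
Extra examples can be ignored, so assume $m=\lfloor N/n^6\rfloor$. Put
\[
L=\Big\lfloor\frac{d}{(n+1)^2}\Big\rfloor\ge\frac d{2n^2},\qquad
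G=\Big\lfloor\frac{K-1}{2n^3+3}\Big\rfloor\ge\frac K{3n^3},\qquad
\rho=\frac{2\eps}G.
\]
We define a random instance on which the expected risk exceeds $\eps$.

\emph{Step 1: the classifier.}
A pattern is a pair $(\ell,v)$, where $\ell\in\{1,\ldots,L\}$ is its \emph{block}.
It is encoded by placing $q^2(1,v)\otimes(1,v)$ in the $\ell$-th set of $(n+1)^2$ coordinates and zeros elsewhere.
The classes are the pairs $(j,i)$ with $1\le j\le G$ and $|i|\le n^3+1$, one \emph{background} class, and possibly some unused classes.

For each \emph{group} $(\ell,j)$, independently draw a secret $s_{\ell j}$ and a phase $\theta_{\ell j}$ uniform on $[0,1/n)$.
Within a fixed block we omit $\ell$, and write $t_j=\ip{s_j}{v}$ and $c_{ji}=\theta_j+i/n$.
The \emph{standard probe} of group $j$ is $(n,\theta_j)$.
Let $r_j$ be its outcome, and let $r=\sum_jr_j$.
Since $|t_j|\le n^2$, we have $r_j=1$ exactly when $|t_j-c_{ji}|\le h/2$ for one of the allowed $i$, and this $i$ is unique.

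Give class $(j,i)$ the score $h^2/4-(t_j-c_{ji})^2$, the background the score $0$, and unused classes the score $-1$.
These scores are linear in the encoded pattern.
Almost surely no grid point lies on the boundary of a slab.
Hence the unique maximizer is the background when $r=0$, and is the slab containing $v$ when $r=1$.
Patterns with $r\ge2$ will have probability zero.

\emph{Step 2: the distribution and the annotator.}
Let the joint probability of the pattern $(\ell,v)$ and the complementary label $k$ be proportional to
\begin{equation}\label{eq:weights}
W(\ell,v,k)=
\begin{cases}
\one[r-r_j=0]\,A(t_j-c_{ji})+\one[r-r_j=1]\,(1-r_j)&\text{if }k=(j,i),\\
\one[r=1]&\text{if $k$ is the background},\\
\one[r\le1]&\text{if $k$ is unused}.
\end{cases}
\end{equation}
If $r\ge2$, all weights vanish.
If $r\le1$, Lemma~\ref{lem:hole} shows that the true class has weight zero and all other classes have weights in $[1-10\rho,1]$.
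The bias is therefore at most $20\rho\le120\eps n^3/K\le\beta$.
Moreover, on $\{r\le1\}$ the input distribution has density at least $1-10\rho$ relative to the uniform distribution on pairs $(\ell,v)$.

\emph{Step 3: sampling by probes.}
A \emph{trial} first draws a uniform block $\ell$, a uniform class $k$, a fair coin and a uniform $\omega\in[n,2n]$.
Every group of the block is assigned its standard probe, with one exception: if $k=(j,i)$ and the coin is heads, group $j$ is assigned $(\omega,c_{ji})$.
The trial then draws $v$ and observes the outcomes $o_1,\ldots,o_G$.
It accepts in exactly the following cases:
\begin{itemize}
\item heads, $k=(j,i)$, and all outcomes are zero;
\item tails, $k=(j,i)$, $o_j=0$, and exactly one outcome is one;
\item tails, $k$ is the background, and exactly one outcome is one;
\item tails, $k$ is unused, and at most one outcome is one.
\end{itemize}
Given $(\ell,v,k)$, the acceptance probability is $W(\ell,v,k)/2$.
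Accepted trials are thus complementary examples with the correct law.
By \eqref{eq:anti}, $\Pr_v[r\ge1]\le4\eps+o(1)\le0.41$ for all secrets and phases.
So a trial accepts with probability at least $1/4$.

We produce the complementary examples from $8S$ trials.
We produce the ordinary examples from $8m$ separate trials, by attaching true classes to the first $m$ accepted patterns.
If too few trials accept, we use arbitrary fixed data.
This has probability $e^{-\Omega(m)}=o(\eps)$, and so changes the expected risk by $o(\eps)$.

\emph{Step 4: what the ordinary examples reveal.}
Call a group \emph{exposed} if, in some ordinary trial in its block, its assigned probe or its standard probe has outcome one.
Otherwise call it \emph{hidden}.
For any fixed secrets and phases, \eqref{eq:anti} shows that a given group is exposed with probability at most
\begin{equation}\label{eq:exposed}
8m\cdot7\rho/L=O(1/n).
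\end{equation}
Let $\pi$ consist of the phases and all the random draws of the ordinary trials.
Whether a group is hidden depends only on $\pi$ and on its own secret.
Furthermore, the ordinary sample is determined by $\pi$, the set of hidden groups and the secrets of the exposed groups, because the relevant outcomes of hidden groups are all zero.

\emph{Step 5: hidden groups cannot be predicted.}
Run the learner to obtain $\widehat f$.
Draw a fresh uniform pair $(\ell,v)$ and observe the outcomes of the standard probes.
Let $\mathcal E$ be the event that $\widehat f(\ell,v)$ is a class $(j,i)$ whose group $(\ell,j)$ is hidden and has outcome one.

Order the $LG$ groups.
In experiment $H_u$, the hidden groups among the first $u$ receive ideal outcomes in all complementary trials and in the final test.
The ordinary trials are left unchanged.
Then $H_0$ is the real experiment.
In $H_{LG}$, the final outcome of a hidden group is an independent $\mathrm{Bernoulli}(\rho)$ bit, so $\Pr[\mathcal E]\le\rho$ there.

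The experiments $H_{u-1}$ and $H_u$ coincide when group $u$ is exposed.
Fix $\pi$ and all secrets other than $s_u$.
By Step 4, the ordinary sample and the set of hidden groups are the same for all $s_u$ that make group $u$ hidden.
Hard-wire these data and the other secrets into a circuit $\cD$ that runs the rest of the experiment and reports whether $\mathcal E$ occurs.
Whenever the block of group $u$ is chosen, $\cD$ sends the probe of this group to its oracle and receives $v$ and the outcome.
This is possible because the probe is chosen before $v$.
All other outcomes are computed from the known secrets or drawn ideally.

The circuit is small and does not depend on $s_u$.
When group $u$ is hidden, it reproduces $H_{u-1}$ with the real oracle and $H_u$ with the ideal one.
Lemma~\ref{lem:probe} bounds the \emph{absolute} advantage on average over $s_u$, so restricting to such $s_u$ costs nothing.
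Consecutive experiments therefore differ by at most $S^{-3}$, and in the real experiment
\[
\Pr[\mathcal E]\le\rho+LG\,S^{-3}=o(\eps).
\]

\emph{Step 6: the risk.}
Let $\mathcal F$ be the event that the test pattern has $r=1$ and that the responsible group is hidden.
Over the random phases, the $r_j$ are independent $\mathrm{Bernoulli}(\rho)$ variables.
Hence $\Pr[r=1]=G\rho(1-\rho)^{G-1}\ge2\eps(1-2\eps)\ge1.6\eps$.
Given the secrets and phases, exposure is independent of the test pattern, so \eqref{eq:exposed} gives $\Pr[\mathcal F]\ge(1.6-o(1))\eps$.
On $\mathcal F\setminus\mathcal E$ the prediction is wrong.
The density bound of Step 2 now yields
\[
\bE R(\widehat f)\ge(1-10\rho)\big(\Pr[\mathcal F]-\Pr[\mathcal E]\big)-o(\eps)>\eps.
\]
The same inequality must hold for some fixed secrets and phases.
\end{proof}

To prove Theorem~\ref{thm:main}(ii), take $n=\lfloor N^{\delta/6}\rfloor$.
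If $S$ is polynomial in $N$, then $S^C$ is polynomial in $n$, so $(n,S)$ is secure under polynomial LWE.
For $S=\exp(\log^cN)$ with $c\ge1$, take $n=\lceil(2C\log^cN)^{1/\alpha}\rceil$ and use subexponential LWE.
This completes the proof of Theorem~\ref{thm:main}.

\section{Known transition matrices}
The annotator in Section~\ref{sec:lower} depends on the pattern and is unknown.
Much of the literature assumes instead that $\overline p(k\mid x)=T_{f^*(x),k}$, and spends ordinary labels on estimating $T$ \cite{yu18,mai26}.
In this section, the learner is given $T$ exactly.
We begin with a problem that has a single secret; the proof is in Appendix~\ref{app:known}.

\begin{lemma}\label{lem:known}
Let $(n,S)$ be secure and let $q\in[n^6,S]$ be prime.
Put $B=n^2\lceil\sqrt{2nq}\rceil$, and take as classes the $M\le9n^5q$ integer points of $[-B,B]^2$.
There are a transition matrix $T^0$ of bias at most $4/q$, computable in time $\poly(q)$, and distributions $\mu_s$ on integer $n\times2$ matrices with the following property.
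Let $s$ be a random secret, and let $X\sim\mu_s$ have class $X^\top s$.
Then a small circuit that receives complementary examples generated by $T^0$ predicts the class of a fresh pattern with probability at most $5n/q$.
\end{lemma}

\begin{theorem}\label{thm:known}
Suppose that the learner knows $T$.
\begin{enumerate}
\item[(i)] If $T$ has bias at most $1/(2K)$, then $\eps$ is attainable in polynomial time with $m=0$.
\item[(ii)] Let $(n,S)$ be secure, $d\ge n^2$ and $n^{13}/K\le\beta\le1$.
There is a matrix $T$ of bias at most $\beta$, computable in time $\poly(K)$, with two properties.
Every time-$S$ learner with $m=0$ has expected accuracy at most $\beta$ on some instance.
Every time-$S$ learner that attains $\eps\le1/10$ for this $T$ uses $m>\beta N/n^{13}$.
\end{enumerate}
\end{theorem}

Under polynomial LWE we may take $n^{13}\le N^\delta$ for any fixed $\delta>0$.
For polynomially related $d$ and $K$, a known bias of $K^{-1+\delta}$ thus limits the accuracy to $K^{-1+\delta}$, while guessing achieves $1/K$.
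A known constant bias, however small, already forces $N^{1-o(1)}$ ordinary labels.
Part (i) is the familiar correction by matrix inversion (see the discussion in \cite{dmrt25}), and is included to show that the exponent $-1$ is sharp.

\begin{proof}
(i) The matrix $U_{ky}=1-(K-1)T_{yk}$ satisfies $\|U-I\|_{\infty\to\infty}\le1/2$.
So $U^{-1}Z$ has entries bounded by $2K$, and its conditional mean is the indicator vector of $f^*(x)$.
Apply Theorem~\ref{thm:upper} to this vector with $\beta=0$ and $D=1$.

(ii) Choose a prime $q\in[n^6/\beta,2n^6/\beta]$, and form $G=\lfloor K/M\rfloor\ge\beta K/(19n^{11})$ groups of $M$ classes $(j,t)$.
For the true class $(j,t)$, the annotator follows $T^0$ inside group $j$ with probability $(M-1)/(K-1)$, and otherwise names a uniform class outside the group.
Leftover classes have uniform rows.
This matrix $T$ has bias at most $4/q\le\beta$.

Take $L=\lfloor(d-1)/(2n+2)\rfloor\ge d/(3n)$ blocks, and an independent secret $s_{\ell j}$ for each \emph{cell} $(\ell,j)$.
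A pattern of that cell contains $(1,j,X)$ in block $\ell$, where $X\sim\mu_{s_{\ell j}}$.
Give class $(j',t)$ the linear score
\[
13B^2(2jj'-j'^2)+2\ip{t}{X^\top s_{\ell j'}}-\|t\|^2,
\]
and give leftover classes a sufficiently negative score.
The last two terms total at most $6B^2$ in absolute value, so the unique maximizer is $(j,X^\top s_{\ell j})$.

Examples of one cell can be generated from those of Lemma~\ref{lem:known}.
Putting all the mass on one cell therefore limits the accuracy to $5n/q\le\beta$.

For the second property, spread mass $2\eps$ evenly over the cells.
Put the remaining mass on one fixed pattern, supported on a spare coordinate and given a fixed class.
If $m\le\beta N/n^{13}$, a given cell receives an ordinary example with probability at most $2\eps m/(LG)=O(1/n)$.
Outside this event, a small circuit can simulate the learner from the complementary examples of that cell, by choosing the other secrets itself.
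Lemma~\ref{lem:known} shows that the expected accuracy in each cell is $o(1)$.
Hence the expected risk is at least $(2-o(1))\eps$.
\end{proof}

\section{Conclusions}
We have shown that an annotator of bias $\beta$ lets an efficient learner reach error about $\beta K$ without ordinary labels.
Under LWE, going substantially below that error costs as many ordinary labels as supervised learning, up to subpolynomial factors.
The uniformity assumption of \cite{ishida17} is thus statistically dispensable but computationally essential.
This supports the yes/no protocol suggested there, in which the interface draws the class, so that truthful answers are unbiased by construction.

Our lower bounds concern the worst case.
They do not conflict with the benefits of deliberately designed transition matrices \cite{mai26}.
They also require the number of classes to grow, and the best polynomial-time error for a fixed $K$ remains open.

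\appendix
\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
We use the following form of the Forster decomposition \cite[Proposition 7.1]{dtk23}; see also \cite{dkt21}.
Given a finite multiset of nonzero integer points in $\bR^d$, a polynomial-time algorithm finds a subspace $V$ of dimension $r\ge1$ containing at least a fraction $r/d$ of them, and an isomorphism $F:V\to\bR^r$, such that the vectors $Fx/\|Fx\|$ of the points in $V$ have second moment matrix at least $I/(2r)$.
The output can be checked, so repetition makes the failure probability exponentially small.

Apply this to a sample of patterns, which are nonzero because the maximizer in $f^*$ is unique.
For every unit vector $v$, at least a fraction $1/(4r)$ of the sample points in $V$ satisfy $\ip{v}{\phi(x)}^2\ge1/(4r)$.
These make up at least a fraction $1/(4d)$ of the whole sample.
Each such event is an intersection of two quadratic threshold sets, so the events form a class of VC dimension $O(d^2)$.
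With $\poly(d,\log(1/\eta))$ patterns, uniform convergence shows that all of them have true probability at least $1/(8d)$.
Thus $\bE\ip{v}{\phi}^2\ge1/(32d^2)\ge\sigma^2$.

For the second claim, choose a unit vector $v$ such that $(w_a-w_b)^\top x$ is a nonnegative multiple of $\ip{v}{Fx}$ on $V$.
If this multiple is zero, neither class occurs in $V$.
In either case, $u=\ip{v}{\phi(x)}$ is nonnegative on class $a$ and nonpositive on class $b$, with $|u|\le1$ and $\bE u^2\ge\sigma^2$.

Let $M_i=\bE|u|^i$ and $\kappa_i=M_{i+1}/M_i$.
By Cauchy--Schwarz, $\sigma\le\kappa_1\le\kappa_2\le\cdots\le1$.
Hence some odd $i\le2D-1$ has $\kappa_{i+1}/\kappa_i\le\sigma^{-1/D}=\Lambda^2$.
Put $t=\sqrt{\kappa_i\kappa_{i+1}}\in[\sigma,1]$ and
\[
P_a=u^i(u-t)^2,\qquad P_b=-u^i(u+t)^2.
\]
Since $P_a+P_b=-4tu^{i+1}$ and $t^2M_i=M_{i+2}$, we have
\[
\gamma:=-\bE[P_a+P_b]=4tM_{i+1}\ge4\sigma^{2D+1},\qquad
\bE\big[|P_a|+|P_b|\big]=4M_{i+2}\le\Lambda\gamma.
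\]
For $k\in\{a,b\}$, the polynomial $P_k$ is nonnegative on class $k$.
So \eqref{eq:close} gives $\bE[z_kP_k]\ge-\beta\bE|P_k|$, and
\[
\sum_{k\in\{a,b\}}\frac{\Cov(z_k,P_k)}{\bE z_k}\ge\gamma-\frac{\beta\Lambda\gamma}{2\beta\Lambda+\eta}\ge\frac\gamma2.
\]
One of the two covariances is therefore at least $\eta\gamma/4\ge\eta\sigma^{2D+1}$.
As $\|v\|_1\le\sqrt d$, the coefficients of $P_k$ in the monomials of $\phi$ have total absolute value at most $4d^{D+1}$.
The claim follows. \qed

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}
We maintain a randomized partition of the patterns, starting with a single part.
For a part $U$, let $\zeta_U=\bE[(z_a,z_b)\mid U]\in[-1,1]^2$, and define
\[
\Phi=\sum_U\Pr[U]\,\|\zeta_U\|^2\in[0,2],\qquad
\Psi=\sum_U\Pr[U]\min\{\zeta_{U,a},\zeta_{U,b}\}.
\]
Let $J=\lceil24/(\eta\tau^2)\rceil$ and $\lambda=c\eta/J$, where $c>0$ is a small absolute constant.
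We perform $J$ rounds of the following two operations, each with fresh examples.
\begin{itemize}
\item \emph{Split.} In each part, compute a spread map and choose the monomial $\psi$ of degree at most $2D+1$ with the largest absolute empirical covariance with $Z_a$ or $Z_b$.
Send $x$ to one of two new parts with probabilities $(1\pm\psi(x))/2$.
\item \emph{Merge.} Estimate $\zeta_U$ for every new part, clipping to $[-1,1]^2$.
Merge the parts whose estimates lie in the same square of a grid of side $\lambda$.
\end{itemize}
There are always $O(\lambda^{-2})$ parts.
Call a part \emph{heavy} if its probability is at least $\lambda^3$; the other parts have total probability $O(\lambda)$.
By Lemma~\ref{lem:corr} and Hoeffding's inequality, $(2d)^{O(D)}\poly(N/\eta)$ examples ensure the following with probability $1-\eta$.
In all heavy parts and all rounds, the map is spread, the estimated means are accurate to $\lambda$, and the estimated covariances are accurate to $\tau/4$.

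By convexity, a split never decreases $\Phi$ and never increases $\Psi$.
Call a part \emph{undecided} if both coordinates of $\zeta_U$ exceed $\theta=2\beta\Lambda+\eta$.
In a heavy undecided part, Lemma~\ref{lem:corr} shows that the chosen monomial has $|\Cov(z_k,\psi)|\ge\tau/2$ for some $k\in\{a,b\}$.
If $\xi=\pm1$ denotes the side of the split, then within this part
\[
\mathrm{Var}\big(\bE[z_k\mid\xi]\big)\ge\Cov(z_k,\xi)^2=\Cov(z_k,\psi)^2.
\]
So the split increases $\Phi$ by at least $\Pr[U]\tau^2/4$.

Before a merge, the average distance from $\zeta_U$ to the center of its assigned square is $O(\lambda)$.
By the triangle inequality, the same holds afterwards.
Both potentials are averages of Lipschitz functions, so a merge changes each of them by $O(\lambda)$.

If $\Psi>\theta+2\eta$ at the start of a round, the heavy undecided parts have total probability at least $\eta$.
That round then increases $\Phi$ by at least $\eta\tau^2/4-O(\lambda)\ge\eta\tau^2/8$.
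This cannot happen in all $J$ rounds.
Hence $\Psi\le\theta+2\eta$ at some point, and at the end $\Psi\le\theta+2\eta+O(J\lambda)\le\theta+3\eta$.

Finally, in each part discard the class with the smaller estimated mean.
By \eqref{eq:close}, the true class is discarded with probability at most $\Psi+\beta+O(\lambda)\le(2\Lambda+1)\beta+5\eta$. \qed

\section{Proof of Lemma~\ref{lem:hole}}\label{app:hole}
If $|t|\le1/(4n)$, then $\tn{\omega t}=\omega|t|$.
In this range, $A(t)$ is zero for $|t|\le h/2$ and one otherwise.
If $|t|>1/(4n)$, then $\omega t$ is uniform on an interval of length $l>1/4$.
Since $\omega h/2\le\rho$, we get
\[
1-A(t)\le\Pr\big[\tn{\omega t}\le\rho\big]\le2\rho(l+1)/l\le10\rho.
\]

For \eqref{eq:anti}, add to $v$ a uniform element of $[0,1/q)^n$.
The result $\tilde v$ is uniform on $[0,1)^n$, and $\omega\ip{s}{v}$ changes by at most $2n^3/q$.
For a coordinate with $s_i\ne0$, the variable $\omega s_i\tilde v_i$ is uniform on an interval of length at least one.
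Thus $\omega\ip{s}{\tilde v}\bmod1$ has density at most $2$.
Enlarging $I$ by $2n^3/q$ at both ends proves the bound. \qed

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
We answer a probe $(\omega,c)$ from a sample $(a,b)$, with entries represented in $\{0,\ldots,q-1\}$.
Draw $u$ uniformly from $[0,1)^n$ and $\nu$ uniformly from $\{0,\ldots,\lceil\omega\rceil-1\}^n$, and put
\[
\tilde v=\big((a+u)/q+\nu\big)/\omega.
\]
This vector is uniform on $[0,\lceil\omega\rceil/\omega)^n$.
It lies in $[0,1)^n$ with probability at least $(1+1/n)^{-n}\ge1/3$.
Otherwise we try a new sample, at most $S$ times.
We return $v=\lfloor q\tilde v\rfloor/q$, which is uniform on the grid, together with the bit $\one[\tn{b/q-\omega c}\le\omega h/2]$.

If $b$ is uniform, the bit is independent of $v$ and its mean is within $1/q$ of $\omega h$.
If $b=\ip{a}{s}+e\bmod q$, then, because $\ip{s}{\nu}$ is an integer,
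\[
\tn{\omega\ip{s}{v}-b/q}\le(n+n^2+2n^3)/q\le3n^3/q.
\]
By \eqref{eq:anti}, the bit then equals the true outcome except with probability $O(n^3/q)$.
We have obtained a circuit $\cD'$ of size $S^{c_0+O(1)}$ that reproduces the acceptance probabilities of $\cD$ up to $o(S^{-3})$, for every $s$ and in the uniform case.

Let $\Delta(s)$ be the acceptance probability of $\cD'$ on samples with secret $s$, minus that on uniform samples.
Run $\cD'$ twice on disjoint parts of the input, obtaining bits $b_1,b_2$, and twice on self-generated uniform samples, obtaining $b_1',b_2'$.
Accept with probability $\big(1+(b_1-b_1')(b_2-b_2')\big)/2$.
This test has advantage $\bE_s[\Delta(s)^2]/2$ for $\mathrm{LWE}_{n,q}$.
Security gives $\bE_s|\Delta(s)|\le\sqrt{2S^{-C}}=o(S^{-3})$. \qed

\section{Proof of Lemma~\ref{lem:known}}\label{app:known}
We write an LWE vector as a random combination of two short vectors.
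The argument uses the collision estimate behind the leftover hash lemma \cite{ill89}, and resembles the modulus--dimension trade-off of \cite{blprs}.

Let $Q=\lceil\sqrt{2nq}\rceil$.
Let $\mu$ be the law of an $n\times2$ matrix whose entries are independent differences of two independent uniform elements of $\{1,\ldots,Q\}$.
Then $X^\top s\in[-B,B]^2$.
Since $q\ge n^6$, we also have $2B<q$ and $M=(2B+1)^2\le9n^5q$.

\emph{Good vectors.}
For $g\in\bZ_q^2$, let $P_g$ be the law of $\ip{\xi}{g}\bmod q$, where $\xi$ is a row of $X\sim\mu$.
This is the law of a difference of two independent identically distributed variables, so its largest value is $P_g(0)\ge1/q$.
A nonzero row is nonzero modulo $q$, whence
\[
\bE_g[qP_g(0)-1]\le q\Pr[\xi=0]=q/Q^2\le1/(2n).
\]
Call $g$ \emph{good} if $qP_g(0)\le1+1/n$.
By Markov's inequality, at least half of all $g$ are good.
The good vectors are invariant under multiplication by nonzero scalars, and can be listed in time $\poly(q)$.

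\emph{Converting samples.}
Draw a uniform good $g$.
Take samples $(a,b)$ until one is kept, keeping each with probability $\prod_{i=1}^n\big(P_g(a_i)/P_g(0)\big)$.
A sample is kept with probability $(qP_g(0))^{-n}\ge1/3$, and the kept vector $a$ has law $P_g^{\otimes n}$.
Now draw $X\sim\mu$ conditioned on $Xg=a\bmod q$, row by row.
Then $X\sim\mu$ is independent of $g$.
For LWE samples,
\[
b=\ip{g}{X^\top s}+e\bmod q
\]
with an independent $e\sim\chi$.
For uniform samples, $b$ is uniform and independent of $(g,X)$.

\emph{The matrix.}
Draw a uniform class $t'$, and output $(X,t')$ if $b-\ip{g}{t'}\notin[-n,n]$ modulo $q$.
Otherwise start again.
Consider LWE samples, and let $y=X^\top s-t'$.
If $\ip{g}{y}\equiv0$, the pair is rejected.
Conditioned on $\ip{g}{y}\not\equiv0$, scalar invariance makes this inner product uniform over the nonzero residues.
For each $e\in[-n,n]$, exactly $2n$ of these residues cause rejection.
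The acceptance probability is thus
\[
A_0(y)=\kappa\Pr_{g\text{ good}}[\ip{g}{y}\not\equiv0],\qquad\kappa=1-\frac{2n}{q-1}.
\]
We have $A_0(0)=0$.
A nonzero $y$ is nonzero modulo $q$ because $2B<q$, so $\kappa(1-2/q)\le A_0(y)\le\kappa$.
Define
\[
T^0_{tt'}=\frac{A_0(t-t')}{\sum_{t''}A_0(t-t'')},\qquad
\mu_s(X)\propto\mu(X)\sum_{t'}A_0(X^\top s-t').
\]
The matrix $T^0$ does not depend on $s$ and has bias at most $4/q$.
Also $\mu_s\le2\mu$.
The output pairs are exactly the complementary examples for $\mu_s$ and $T^0$.
Stopping every rejection loop after $S$ attempts introduces only an exponentially small error.

\emph{Hardness.}
Give these examples to the circuit.
Generate one more triple $(g,X,b)$, obtain a prediction $\widehat t$ for $X$, and accept if $b-\ip{g}{\widehat t}\in[-n,n]$ modulo $q$.
On uniform samples, this test accepts with probability $(2n+1)/q$.
On LWE samples, it accepts whenever $\widehat t=X^\top s$.
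By security, the accuracy under $\mu$ is at most $(2n+2)/q$.
The accuracy under $\mu_s$ is therefore at most $(4n+4)/q\le5n/q$. \qed

\end{document}
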